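# Information loss in real digital feature extractors obeys a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep feature extractors over finite domains are known to capture the energy of their input exponentially fast. We ask how much of the input itself they capture. For real Parseval filters and the modulus nonlinearity on $n$ points, at most $2^{n^2}$ signals share the same features, and this exponent is optimal up to a factor of two. Our main result concerns finite depth and precision. If the features of depth at most $2nb$ are known to accuracy $2^{-b}$, then $O(n^4\sqrt{b\log b})$ further bits determine the input to the same accuracy. One fixed network on 32 points needs $\sqrt b/4$ further bits for infinitely many $b$, so the exponent $1/2$ is sharp. The upper bounds apply to real scattering networks over every finite group. They fail for complex filters and over the circle, even in cases where the energy decays faster.

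## I. Introduction

A feature extractor is often called informative when its features carry nearly all the energy of the input. This controls the distance from a signal to zero. Telling signals apart is a different matter. Every modulus discards signs, and reaching accuracy $2^{-b}$ can take a number of layers proportional to $b$. One might therefore expect a fixed fraction of the input's digits to be lost, even though all its energy is recovered. We ask how many bits are actually lost.

### A. Prior work

The study of energy conservation goes back to Mallat [1]. Over $\mathbb R^d$, it is now known for every integrable Parseval filter bank whose low-pass multiplier is nonzero at the origin [2], although convergence can be arbitrarily slow [3]. Exponential decay on finite graphs was proved in [4], [5]. Getter [6] extended this to general feature extractors over measure spaces without small sets, and concluded that digital implementations are intrinsically informative. His framework is our starting point.

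Results on recovering the input concern particular architectures. Haar scattering is piecewise orthogonal at finite depth [7], and hence finite-to-one, because its entire last layer is output. Xu et al. [8] show that graph scattering can identify signals that differ by more than a sign. They obtain a bi-Lipschitz map by changing the nonlinearity and keeping the last hidden layer. Phase retrieval from unaveraged wavelet moduli is treated in [9], and separation capacity over cyclic groups in [10]. We know of no earlier bound on the ambiguity left by the averaged features of a general filter bank.

### B. Our contributions

We work under the hypotheses of [6, Corollary II.6], specialized to real Parseval filters and the modulus. With exact features, the worst-case loss on $n$ points is of order $n^2$ bits. At accuracy $2^{-b}$ and fixed $n\geq32$, it lies between constant multiples of $\sqrt b$ and $\sqrt{b\log b}$. The loss can thus be unbounded, but it is always a vanishing fraction of $b$. Consequently, these feature extractors preserve the Hausdorff dimension of every set of signals. The upper bounds do not depend on the number of filters, and the depth they require is optimal up to an absolute factor.

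The proofs borrow several ideas. Testing a nonnegative signal against a positive low-pass vector comes from [4], [6]. We apply this test to the error made by freezing the signs in the network. We also use maximal-volume bases [11], in the manner of a sample compression scheme [12], and the Cauchy–Binet weights of volume sampling [13]. The lower bound iterates a tent map, as in [14]. The new point there is to perform each fold while keeping it almost invisible in the outputs.

## II. Information loss in general feature extractors

### A. The model

Let $\mathcal H^{(\ell)}=\mathbb R^{n_\ell}$ for $\ell\geq0$. Layer $\ell$ has a linear output operator $A^{(\ell)}$ on $\mathcal H^{(\ell)}$. It is joined to the next layer by an at most countable family $\mathcal L^{(\ell+1)}$ of nonzero linear maps $\mathcal H^{(\ell)}\to\mathcal H^{(\ell+1)}$.

The paths $q\in\mathcal L^{(1)}\times\dots\times\mathcal L^{(\ell)}$ are the nodes of a tree. We write $|q|=\ell$ for the depth of $q$, $q^-$ for its parent, and $L_q$ for its last operator. Starting from $U[\emptyset]f=f$, put

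$$
h_q(f)=L_qU[q^-]f,\qquad U[q]f=|h_q(f)|,\qquad S[q]f=A^{(|q|)}U[q]f .
$$

The features are $Sf=(S[q]f)_q$, and their truncations are $S_Nf=(S[q]f)_{|q|\leq N}$, with $S_\infty=S$. Families of vectors carry the $\ell^2$ norm. Logarithms are to base two.

**Assumption II.1.** There is an integer $n\geq2$, called the *size*, with the following properties.

1. $n_\ell\leq n$ for all $\ell\geq0$.
2. $\|A^{(\ell)}u\|^2+\sum_{L\in\mathcal L^{(\ell+1)}}\|Lu\|^2=\|u\|^2$ for all $\ell\geq0$ and all $u$.
3. For each $\ell\geq1$, some vector $w^{(\ell)}$ with all entries at least $n^{-1/2}$ satisfies $|\langle w^{(\ell)},u\rangle|\leq\|A^{(\ell)}u\|$ for all $u$.

This assumption is in force throughout Section II. In the notation of [6, Corollary II.6], condition 3 holds with $w^{(\ell)}=\lambda^{1/2}\eta$, written in orthonormal coordinates, as soon as $C_{\mathcal M^{(\ell)}}C_{A^{(\ell)}}\geq1/n$.

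We omit the layer index from $w$ and $A$. Conditions 2 and 3 give

$$
\|w\|\leq1,\qquad \|z\|\leq\sqrt n\,\langle w,z\rangle\quad\text{for } z\geq0. \tag{1}
$$

The map $S$ is nonexpansive, and (1) yields the energy decay of [6]:

$$
W_N(f):=\sum_{|q|=N}\|U[q]f\|^2\leq(1-1/n)^{N-1}\|f\|^2. \tag{2}
$$

A *sign choice* $D$ assigns a diagonal $\pm1$ matrix $D_q$ to each node $q\neq\emptyset$. It defines a linear network by $T^D_\emptyset=\mathrm{id}$ and $T_q^D=D_qL_qT^D_{q^-}$. By condition 2,

$$
\Phi_N^Df:=\big((AT_q^Df)_{|q|<N},\ (T_q^Df)_{|q|=N}\big) \tag{3}
$$

is a linear isometry. The *signs of $f$* are given by $D_q=\operatorname{diag}(\operatorname{sgn}h_q(f))$, with $\operatorname{sgn}0=1$.

### B. Exact features

**Theorem II.2.** *Every fiber $S^{-1}(Sf)$ has at most $2^{n^2}$ elements. For each $n\geq2$, some feature extractor of size $n$ has a fiber with at least $2^{n(n+1)/2}$ elements.*

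*Proof.* See Appendix IV-A. ∎

The reason is that each output determines a weighted $\ell^1$ norm. At the first node where signs vary over a fiber, the fiber lies on the boundary of a polytope. Revealing the signs at that node therefore lowers its affine dimension.

### C. A generic rate for information loss

Let $B_N(b)$ be the least number with the following property: every subset $\Omega$ of the unit ball of $\mathcal H^{(0)}$ with

$$
\operatorname{diam}S_N(\Omega)\leq2^{-b}
$$

can be covered by $2^{B_N(b)}$ balls of radius $2^{-b}$. This is the number of bits that must be added to the features to locate the input with the same accuracy. Trivially, $B_\infty(b)\leq B_N(b)\leq n(b+2)$.

**Theorem II.3.** *There is an absolute constant $C$ such that, for every feature extractor of size $n$ and every integer $b\geq2$,*

$$
B_{2nb}(b)\leq Cn^4\sqrt{b\log b}.
$$

*Proof.* See Appendix IV-B. ∎

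The square root comes from a balance of two costs. Across $m$ layers, the features together with the signs at a bounded number of nodes determine the remaining signs, up to an error exponential in $m$. Naming these nodes costs $O_n(\log m)$ bits. There are $O_n(b/m)$ blocks of $m$ layers, and their errors add. Correcting the total error costs about $m$ further bits, up to a factor depending on $n$. The costs balance at $m\approx\sqrt{b\log b}$.

**Theorem II.4.** *There is a feature extractor of size $32$, with one operator per layer, such that*

$$
B_\infty(b)\geq\sqrt b/4
$$

*for infinitely many $b$. Any prescribed sufficiently large $b$ can be made one of these values.*

*Proof.* See Appendix IV-C. ∎

In particular, the finite bound of Theorem II.2 does not persist at finite precision.

**Corollary II.5.** *For every set $E\subseteq\mathcal H^{(0)}$, the sets $E$ and $S(E)$ have the same Hausdorff dimension.*

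*Proof.* A nonexpansive map cannot raise dimension. For the converse, homogeneity and countable stability let us assume that $E$ lies in the unit ball. Fix $\eta>0$. By Theorem II.3, for all small $r>0$, the preimage in $E$ of a set of diameter at most $r$ is covered by $r^{-\eta}$ balls of radius $2r$. Pulling back covers gives $\dim E\leq\dim S(E)+\eta$. ∎

## III. Information loss in scattering CNNs over finite groups

### A. Finite group scattering

Let $G$ be a group of order $n\geq2$, abelian or not, with counting measure. Let $\Psi\cup\{\chi\}$ be real filters such that $|\sum_x\chi(x)|=1$ and

$$
\|f*\chi\|^2+\sum_{\psi\in\Psi}\|f*\psi\|^2=\|f\|^2\qquad(f\in\mathbb R^G).
$$

The associated convolutional neural network (CNN) propagates with $\Psi$ and outputs with $\chi$. It satisfies Assumption II.1 with $w=n^{-1/2}\mathbf 1$, which gives the following.

**Corollary III.1.** *Every such scattering transform is at most $2^{n^2}$-to-one on $\mathbb R^G$, satisfies $B_{2nb}(b)\leq Cn^4\sqrt{b\log b}$, and preserves Hausdorff dimension.*

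The same reasoning covers real Parseval graph filters whose self-adjoint low-pass operator fixes a positive vector, such as the symmetric tight diffusion wavelets of [5].

### B. The role of the hypotheses

A depth proportional to $nb$ is needed on every group of order at least three.

**Proposition III.2.** *Let $n\geq3$, $\chi=\mathbf 1/n$ and $\Psi=\{\delta_e-\chi\}$. Then*

$$
B_N(b)\geq(n-2)\big(b-5N/n-\log(2n)\big).
$$

*Proof.* See Appendix IV-D. ∎

**Remark III.3.** The filters must be real. On $\mathbb Z/n\mathbb Z$, use the projections onto single characters. Then $W_2\equiv0$, but the features record only the mean and the Fourier moduli. The fibers in $\mathbb R^G$ include tori of dimension $\lfloor(n-1)/2\rfloor$, so the loss is linear in $b$ for $n\geq3$.

**Remark III.4.** Finiteness of the domain cannot be replaced by fast energy decay. On the circle, take $\chi=1$ and $\psi_k(x)=2\cos(2\pi kx)$ for $k\geq1$. Then $W_N(f)\leq2^{1-N}\|f\|^2$ by [6, Theorem III.2]. Yet all translates of a cosine have the same features, so $B_\infty(b)\geq b-O(1)$.

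Three points remain open. A factor $\sqrt{\log b}$ separates Theorems II.3 and II.4. The power of $n$ is not optimized, so Theorem II.3 improves on the trivial bound only when $b$ exceeds a polynomial in $n$. Finally, the examples in Theorems II.2 and II.4 use layer-dependent operators, as the framework of [6] permits. Networks with identical layers might lose less.

## References

[1] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[2] M. Getter, "Universal admissibility for scattering transforms," arXiv:2608.18064.

[3] H. Führ and M. Getter, "Energy propagation in scattering convolution networks can be arbitrarily slow," arXiv:2406.05121.

[4] D. Zou and G. Lerman, "Graph convolutional neural networks via scattering," arXiv:1804.00099.

[5] M. Perlmutter, A. Tong, F. Gao, G. Wolf, and M. Hirn, "Understanding graph neural networks with generalized geometric scattering transforms," arXiv:1911.06253.

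[6] M. Getter, "Digital implementations of deep feature extractors are intrinsically informative," *SampTA*, 2025, arXiv:2502.15004.

[7] X. Cheng, X. Chen, and S. Mallat, "Deep Haar scattering networks," arXiv:1509.09187.

[8] C. Xu et al., "BLIS-Net: Classifying and analyzing signals on graphs," arXiv:2310.17579.

[9] S. Mallat and I. Waldspurger, "Phase retrieval for the Cauchy wavelet transform," *J. Fourier Anal. Appl.*, vol. 21, 2015.

[10] K. Häberle and H. Bölcskei, "Separation capacity of scattering networks," arXiv:2606.30822.

[11] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

[12] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Mach. Learn.*, vol. 21, 1995.

[13] M. Dereziński and M. Warmuth, "Reverse iterative volume sampling for linear regression," *J. Mach. Learn. Res.*, vol. 19, 2018.

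[14] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

## IV. Appendix

### A. Proof of Theorem II.2

Let $\Omega$ be a nonempty subset of a fiber, and let $r$ be the dimension of its affine hull. We show $\#\Omega\leq2^{nr}$ by induction on $r$. The case $r=0$ is trivial.

Suppose first that no coordinate of any $h_q$ takes both a positive and a negative value on $\Omega$. Then one sign choice $D$ satisfies $U[q]=T_q^D$ on $\Omega$ for all $q$. By (3) and (2), any $f,g\in\Omega$ satisfy

$$
\|f-g\|^2=\sum_{|q|=N}\|U[q]f-U[q]g\|^2\longrightarrow0\qquad(N\to\infty).
$$

So $\Omega$ is a single point.

Otherwise, take a node $q$ of least depth at which some coordinate takes both signs. On $\Omega$, the map $h_q$ agrees with a linear map $H$. Since $S[q]$ is constant on $\Omega$, condition 3 shows that $\langle w,|Hg|\rangle$ equals a constant $s$ there.

For a diagonal sign matrix $D$, let $\Omega_D=\{g\in\Omega:DHg\geq0\}$. Since $w$ is positive, a point $g\in\Omega$ satisfies the affine equation $\langle w,DHg\rangle=s$ exactly when it belongs to $\Omega_D$. By the choice of $q$, we have $\Omega_D\neq\Omega$. Hence each $\Omega_D$ has affine dimension less than $r$. At most $2^n$ such sets cover $\Omega$, which completes the induction.

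For the example, take $n_0=n$, $A^{(0)}=0$, $L^{(1)}=\mathrm{id}$, and $n_\ell=n-\ell+1$ for $1\leq\ell\leq n$. For these $\ell$, let $A^{(\ell)}$ project onto the constants. For $1\leq \ell<n$, let $L^{(\ell+1)}$ annihilate the constants and map their orthogonal complement isometrically onto $\mathbb R^{n-\ell}$. The network ends at layer $n$.

Put $F_n=\{\pm1\}\subset\mathbb R$. Given $F_{\ell+1}$, choose $s_\ell$ so large that all vectors

$$
(L^{(\ell+1)})^*h+s_\ell\mathbf 1,\qquad h\in F_{\ell+1},
$$

have positive entries. Let $F_\ell$ consist of all their coordinatewise sign changes. Then $\#F_\ell=2^{n_\ell}\#F_{\ell+1}$. The $2^{n(n+1)/2}$ inputs in $F_1$ have identical features. ∎

### B. Proof of Theorem II.3

Put $\Lambda=4n^2$. The *window* of a node $p$ consists of its descendants $q$ with $1\leq|q|-|p|\leq m$. For a sign choice $D$ on the window, put $T^D_{p,p}=\mathrm{id}$ and $T^D_{p,q}=D_qL_qT^D_{p,q^-}$.

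The first lemma shows that few sign choices approximate a whole window, however many nodes it has.

**Lemma IV.1.** *Let $\Omega$ be a finite set of inputs, $0<\delta\leq\Lambda^{-6}$, and $K=\delta^{-1/2}$. Fix $p$, and for $q$ in its window define*

$$
\varepsilon_q=\operatorname{diam}S[q](\Omega),\qquad t_p=\delta\operatorname{diam}U[p](\Omega),\qquad t_q=\Lambda\big(\|L_q\|t_{q^-}+\varepsilon_q\big).
$$

*There is a list of $M=(2^{n+1}m)^{3n^2}$ sign choices such that, for each $g\in\Omega$, some $D$ in the list satisfies*

$$
\|U[q]g-T^D_{p,q}U[p]g\|\leq\Lambda Kt_q
$$

*throughout the window.*

*Proof.* If $t_p=0$, use the signs of any element of $\Omega$. Otherwise all $t_q$ are positive. For a sign choice $D$ and $g\in\Omega$, set

$$
e_q=U[q]g-T^D_{p,q}U[p]g,\qquad z_q=|h_q(g)|-D_qh_q(g).
$$

Then

$$
z_q\geq0,\qquad e_p=0,\qquad e_q=z_q+D_qL_qe_{q^-}. \tag{4}
$$

*Step 1: linear functionals control the errors.* Let $D$ be the signs of some $f\in\Omega$. Put $v=U[p]g-U[p]f$, and define linear functionals

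$$
\rho_q^f(u)=-\langle w,T^D_{p,q}u\rangle/t_q .
$$

The definition of $t_q$ gives $\|\rho^f_q\|\leq1/t_p$. Since $e_q=U[q]g-U[q]f-T^D_{p,q}v$, condition 3 and (4) imply

$$
|\langle w,z_q\rangle-t_q\rho_q^f(v)|\leq\varepsilon_q+\|L_q\|\,\|e_{q^-}\|. \tag{5}
$$

Let $\pi$ be a branch of the window, starting at a child of $p$. Put

$$
\mu=\max\Big\{1,\ \max_{q\in\pi}|\rho_q^f(v)|\Big\}.
$$

We claim that every $q\in\pi$ satisfies

$$
|\langle w,z_q\rangle-t_q\rho_q^f(v)|\leq\frac{\mu t_q}{2n},\qquad \max\{\|z_q\|,\|e_q\|\}\leq2\sqrt n\,\mu t_q. \tag{6}
$$

Suppose inductively that $\|e_{q^-}\|\leq2\sqrt n\,\mu t_{q^-}$. The right side of (5) is then at most $2\sqrt n\,\mu t_q/\Lambda\leq\mu t_q/(2n)$. By (1), $\|z_q\|\leq\frac54\sqrt n\,\mu t_q$. Now (4) gives the bound on $e_q$, which proves (6).

*Step 2: at most $n$ nodes control a branch.* Among the functionals $\rho_q^f$, $q\in\pi$, select a basis of their span with maximal absolute determinant. It has at most $n$ elements. By Cramer's rule, each $\rho_q^f$ with $q\in\pi$ is a combination of the selected ones with coefficients in $[-1,1]$.

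The *code* of $f$ on $\pi$ consists of the selected nodes and the signs of $f$ at these nodes. The number of possible codes is at most

$$
(1+2^nm)^n\leq M_0:=(2^{n+1}m)^n.
$$

If $g$ has the same code as $f$, then $z_q=0$ at the selected nodes. By (6), $|\rho_q^f(v)|\leq\mu/(2n)$ at those nodes. Hence $|\rho_q^f(v)|\leq\mu/2$ on all of $\pi$, which forces $\mu=1$. Thus equal codes imply

$$
|\rho_q^f(U[p]g-U[p]f)|\leq1\qquad(q\in\pi). \tag{7}
$$

*Step 3: at most $3n$ branches control the window.* Call $\Omega'\subseteq\Omega$ *unsettled* if some coordinate of some $h_q$ in the window takes values both above $Kt_q$ and below $-Kt_q$ on $\Omega'$. In that case, partition $\Omega'$ by the codes on the branch ending at such a $q$. Start from $\Omega$ and repeat this on every unsettled part.

To bound the number of rounds, consider the symmetric convex body

$$
C(\Omega')=\operatorname{conv}\big(U[p](\Omega')-U[p](\Omega')\big)+t_p\mathbb B,
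$$

where $\mathbb B$ is the unit ball. Let $\Omega''$ be a part obtained from $\Omega'$, and fix $f\in\Omega''$. Whatever sign $f$ has at the offending coordinate, some $g\in\Omega'$ gives $\|z_q\|>2Kt_q$. By (6), one of the functionals $\rho$ of $f$ on this branch satisfies

$$
\max_{C(\Omega')}|\rho|>K/\sqrt n .
$$

On the other hand, (7) and $\|\rho\|\leq1/t_p$ give $|\rho|\leq3$ on $C(\Omega'')$.

Let $a$ be the volume of the central section $C(\Omega'')\cap\ker\rho$. By Brunn's theorem, no parallel section of a symmetric convex body is larger than the central one. Therefore $\operatorname{vol}C(\Omega'')\leq6a/\|\rho\|$. The body $C(\Omega')$ contains a double cone over this section, of volume at least $2aK/(n^{3/2}\|\rho\|)$. Since $\delta^{-1/6}\geq4n^2$,

$$
\frac{\operatorname{vol}C(\Omega')}{\operatorname{vol}C(\Omega'')}\geq\frac{K}{3n^{3/2}}>(2/\delta)^{1/3}.
$$

All these bodies lie between $t_p\mathbb B$ and $(2/\delta)t_p\mathbb B$. So there are at most $3n$ rounds, which leave at most $M_0^{3n}=M$ settled parts.

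On a settled part, choose $D$ so that all entries of $D_qh_q(g)$ are at least $-Kt_q$ for every $g$ in that part. Then $\|z_q\|\leq2\sqrt nKt_q$. Induction in (4) gives $\|e_q\|\leq4\sqrt nKt_q\leq\Lambda Kt_q$. Repeating entries if necessary gives a list of length $M$. ∎

A signal may use different list entries in different windows at the same depth. The second lemma avoids having to count all these combinations.

**Lemma IV.2.** *Let $(a_i,s_i)_{i\in I}$ be an at most countable family in $\mathbb R^d\times\mathbb R$ with $\sum_i a_ia_i^{\mathsf T}=H\cdot\mathrm{id}$, and let $E>0$. Suppose each $g\in\Omega\subset\mathbb R^d$ has a set $I_g\subseteq I$ such that*

$$
\sum_{i\in I_g}a_ia_i^{\mathsf T}=\mathrm{id},\qquad \sum_{i\in I_g}(s_i-\langle a_i,g\rangle)^2\leq E^2 .
$$

*If the points of $\Omega$ are more than $2\sqrt{2d}\,E$ apart, then $\#\Omega\leq2H^d$.*

*Proof.* Give each $d$-element set $\sigma\subseteq I$ the weight $\omega_\sigma=\det((a_i)_{i\in\sigma})^2$. Discard the sets of weight zero. Let $x_\sigma$ solve $\langle a_i,x_\sigma\rangle=s_i$ for $i\in\sigma$. By Cauchy–Binet, the total weight is $H^d$, and the subsets of $I_g$ have total weight one.

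Take the matrix with rows $a_i$, $i\in I_g$, and replace its $j$-th column by the residuals $s_i-\langle a_i,g\rangle$. By Cramer's rule, the square of its $\sigma$-minor is $\omega_\sigma(x_\sigma-g)_j^2$. By Cauchy–Binet and Hadamard's inequality, these squares sum to at most $E^2$. Hence

$$
\sum_{\sigma\subseteq I_g}\omega_\sigma\|x_\sigma-g\|^2\leq dE^2 .
$$

So the points $x_\sigma$ within distance $\sqrt{2d}\,E$ of $g$ carry weight at least $1/2$. These balls are disjoint for distinct $g\in\Omega$, and the claim follows. ∎

We now prove the theorem. Put

$$
\varepsilon=2^{-b},\qquad N=2nb,\qquad \beta_0=C_0n^3\sqrt{b\log b},
$$

where $C_0$ is a large absolute constant. By (2), $W_N\leq\varepsilon^2$ on the unit ball. Call a subset of the unit ball *ambiguous* if its image under $S_N$ has diameter at most $\varepsilon$.

**Claim.** *Let $\beta_0\leq\beta\leq b+1$. An ambiguous set of diameter at most $2^\beta\varepsilon$ is a union of at most $2^{\beta_0^2/\beta}$ subsets of diameter at most $2^{4\beta/5}\varepsilon$.*

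To prove the claim, set

$$
\delta=2^{-\beta},\qquad m=\Big\lfloor\frac{\beta}{24\log\Lambda}\Big\rfloor,\qquad J=\lceil N/m\rceil,\qquad P=2M^{Jn}+1,
$$

with $M$ as in Lemma IV.1. For large $C_0$ we have $1\leq m\leq b$ and $\delta\leq\Lambda^{-6}$. Also $J\leq192\,nb\log\Lambda/\beta$, so

$$
\log P\leq2+3n^3J(n+1+\log m)\leq C_1n^6\,\frac{b\log b}{\beta}
$$

for an absolute constant $C_1$. Enlarging $C_0$, we obtain

$$
P\leq2^{\beta_0^2/(12\beta)}\leq2^{\beta/12},\qquad \Lambda^{2m}\leq2^{\beta/12},\qquad N^2\Lambda^2\leq2^{\beta/12}. \tag{8}
$$

Suppose the ambiguous set contains a set $\Omega$ of exactly $P$ points that are more than $2^{3\beta/4}\varepsilon$ apart. Apply Lemma IV.1 at every node of depth $0,m,\dots,(J-1)m$, and ignore nodes deeper than $N$.

Fix one of these depths $\ell$. Let $\tau_i$ be the $\ell^2$ norm of the numbers $t_q$, $|q|=\ell+i$, that belong to the windows rooted at depth $\ell$. Bound each squared diameter by the sum of squared distances over all pairs in $\Omega$. Nonexpansiveness and ambiguity then give

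$$
\tau_0\leq\delta P2^\beta\varepsilon=P\varepsilon,\qquad \sum_{|q|=\ell+i}\varepsilon_q^2\leq P^2\varepsilon^2 .
$$

Taking traces in condition 2 gives $\sum_L\|L\|^2\leq n$. Therefore $\tau_i\leq\Lambda(\sqrt n\,\tau_{i-1}+P\varepsilon)$, and so $\tau_i\leq\Lambda^{2i}P\varepsilon$. On any one layer, the errors in Lemma IV.1 thus have $\ell^2$ norm at most

$$
E_0=\Lambda^{2m+1}2^{\beta/2}P\varepsilon .
$$

For $g\in\Omega$, assemble its list entries from all windows into one sign choice $D(g)$. The linear network is nonexpansive from layer to layer, so the errors of successive windows add:

$$
\big\|(U[q]g-T_q^{D(g)}g)_{|q|=k}\big\|\leq JE_0\qquad(1\leq k\leq N).
$$

Fix $g_0\in\Omega$ and put $s=(S_{N-1}g_0,0)$. Using ambiguity and $W_N(g)\leq\varepsilon^2$, we get

$$
\|\Phi_N^{D(g)}g-s\|\leq NJE_0+2\varepsilon\leq E:=2N^2E_0. \tag{9}
$$

For $c\in\{1,\dots,M\}^J$, let $D^c$ use the $c_j$-th list entry in every window rooted at depth $(j-1)m$. Collect the rows $a_i$ of all the isometries $\Phi_N^{D^c}$, with repetitions. Pair each row with the entry $s_i$ of $s$ in the same position. Then $\sum_i a_ia_i^{\mathsf T}=M^J\cdot\mathrm{id}$.

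A row at node $q$ depends only on the signs along the branch to $q$. This branch meets at most one window for each root depth. Hence every row of $\Phi_N^{D(g)}$ occurs, in the same position, in some $\Phi_N^{D^c}$. By (3) and (9), these rows form a set $I_g$ as required in Lemma IV.2. By (8),

$$
2\sqrt{2n}\,E\leq N^2\Lambda^{2m+2}P\,2^{\beta/2}\varepsilon\leq2^{3\beta/4}\varepsilon .
$$

Lemma IV.2 now gives $P\leq2M^{Jn}$, a contradiction.

A maximal separated subset therefore has fewer than $P$ points. The balls of radius $2^{3\beta/4}\varepsilon$ around these points cover the ambiguous set. Their diameter is at most $2^{4\beta/5}\varepsilon$, which proves the claim.

Every ambiguous set has diameter at most $2^{b+1}\varepsilon$, and its subsets are ambiguous. Apply the claim with $\beta=(4/5)^i(b+1)$ for as long as $\beta\geq\beta_0$. The exponents $\beta_0^2/\beta$ sum to at most $5\beta_0$. Each remaining set has diameter at most $2^{\beta_0}\varepsilon$, so it is covered by $(3\cdot2^{\beta_0})^n$ balls of radius $\varepsilon$. Thus

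$$
B_N(b)\leq5\beta_0+n(\beta_0+2)\leq Cn^4\sqrt{b\log b}.
$$

∎

### C. Proof of Theorem II.4

Call a linear map on $\mathbb R^{32}$ *high-pass* if it has norm at most one and annihilates $\mathbf 1$. Every layer will use one high-pass operator $L$, together with the output operator $(\mathrm{id}-L^*L)^{1/2}$. Assumption II.1 then holds with $w=\mathbf 1/\sqrt{32}$. Write $U_\ell$ for the unique propagator of depth $\ell$.

Let $e,e'$ be orthonormal and orthogonal to $\mathbf 1$, and put $f_t=te+e'/2$ for $0\leq t\leq1/2$. We say that layer $\ell$ *carries* $(\varphi,c)$ on an interval if some high-pass map sends $U_\ell f_t$ to $(\varphi(t),\sqrt c)\in\mathbb R^2$ for all $t$ in that interval. Layer zero carries $(t,1/4)$.

**Lemma IV.3.** *Let $0<\delta\leq1/8$. Suppose a layer carries $(\varphi,c_0)$, where $0\leq\varphi\leq\tau$ and $\tau^2\leq\delta^7c_0/100$. Then finitely many layers can be appended so that the last one carries $(\varphi^*,\delta^6c_0)$ on the same interval, where*

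$$
\varphi^*=\begin{cases}\varphi,&\varphi\leq\tau/2,\\ \tau/2-(1-2\delta)(\varphi-\tau/2),&\varphi>\tau/2.\end{cases}
$$

*Proof.* We use formal variables $(X,Y,Z)$ and the curve

$$
\xi(t)=\big(\tau/2-\varphi(t),\ |\tau/2-\varphi(t)|,\ 1\big).
$$

Say that layer $\ell$ *realizes* a positive semidefinite quadratic form $Q$ if some high-pass map sends $U_\ell f_t$ to $R\xi(t)$, where $R$ is linear and $\|R(X,Y,Z)\|^2=Q(X,Y,Z)$. Any linear $R'$ with $\|R'(\cdot)\|^2\leq Q$ is $R$ followed by a contraction. So $R'\xi(t)$ is also a high-pass image of $U_\ell f_t$, and every smaller positive semidefinite form is realized too.

Define

$$
Q_c=(X-\tau Z/2)^2+cZ^2,\qquad Q_{\theta,c}=Q_c+\theta(Y^2-X^2)-\frac{\delta}{16}(X-Y)^2 .
$$

The given layer realizes $Q_{c_0}$. Every value of $c$ below will be at least $\delta^6c_0$, so $\tau^2\leq\delta c/100$. Put $a=\sqrt{c/12}$. From $\tau|XZ|\leq\delta X^2/8+2\tau^2Z^2/\delta$ we obtain

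$$
\begin{aligned}
Q_c&\geq(1-\delta/8)X^2+11a^2Z^2,\\
Q_{\theta,c}&\geq(1-\theta-\delta/4)X^2+(\theta-\delta/8)Y^2+11a^2Z^2 .
\end{aligned} \tag{10}
$$

Along $\xi$, both forms are at most $\tau^2+c\leq13a^2$.

*One layer.* Suppose one of these forms, $Q$, is realized. Let $0\leq\gamma\leq1$ and $\lambda\in\{\gamma X,\gamma Y\}$. Assume that

$$
Q-\gamma^2X^2-5\lambda^2-11a^2Z^2 \tag{11}
$$

is positive semidefinite, and write it as $2(\lambda_1^2+\lambda_2^2+\lambda_3^2)$ with linear forms $\lambda_i$. Consider the vector

$$
R'=(\gamma X,\ aZ-2\lambda,\ 2aZ+\lambda,\ aZ\pm\lambda_1,\ aZ\pm\lambda_2,\ aZ\pm\lambda_3,\ 0,\dots,0),
$$

in which each $\pm$ stands for two entries. It satisfies $\|R'\|^2=Q$, so we can choose the next operator to produce $R'\xi(t)$.

Along $\xi$, we have $|\lambda|\leq\tau/2\leq a/2$ and $2\lambda_i^2\leq13a^2-11a^2$. So all entries except the first are nonnegative. The modulus therefore only replaces the first entry $\gamma X$ by $\gamma Y$. Subtracting the mean is high-pass, so the new layer realizes

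$$
Q+\gamma^2(Y^2-X^2)-\frac{(\gamma Y-\lambda+9aZ)^2}{32}. \tag{12}
$$

*Creating a small bend.* Start with $Q=Q_c$, $\gamma^2=\delta$ and $\lambda=\gamma X$. By (10), the form (11) is positive semidefinite. The term subtracted in (12) is at most $\delta(X-Y)^2/16+cZ^2/2$. Hence the new layer realizes $Q_{\delta,c/2}$.

*Amplifying the bend.* Suppose $Q_{\theta,c}$ is realized with $\delta\leq\theta<1-\delta$. Take

$$
\gamma^2=\min\{\theta/6,\ 1-\delta-\theta\},\qquad \lambda=\gamma Y .
$$

Again (10) shows that (11) is positive semidefinite. This time the mean does not depend on $X$ or $Y$, and (12) shows that $Q_{\theta+\gamma^2,c/2}$ is realized. Each such step but the last multiplies $\theta$ by $7/6$. We reach $\theta=1-\delta$ in at most $5\log(1/\delta)$ steps.

*Completing the fold.* Put $V=\delta X+(1-\delta)Y$. Then

$$
\begin{aligned}
Q_{1-\delta,c}={}&(V-\tau Z/2)^2+\big(\delta(1-\delta)-\delta/16\big)(X-Y)^2\\
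&-(1-\delta)\tau(X-Y)Z+cZ^2\\
\geq{}&(V-\tau Z/2)^2+cZ^2/2,
\end{aligned}
$$

because the coefficient of $(X-Y)^2$ is at least $\delta/2$ and $\tau^2\leq\delta c$. Along $\xi$, we have $\tau/2-V=\varphi^*$. So the last layer carries $(\varphi^*,c/2)$.

In total, $c_0$ has been halved at most $5\log(1/\delta)+2$ times. The final value is at least $\delta^5c_0/4\geq\delta^6c_0$, and a contraction reduces it to $\delta^6c_0$. ∎

Now suppose the layers built so far end in one that carries $(t,c_0)$ on $[0,t_0]$, with $c_0,t_0>0$. For a large integer $b$, put

$$
k=\lfloor\sqrt{b/12}\rfloor,\qquad \delta=8^{-k},\qquad \tau=2^{k-1-b}\leq2^{-11k^2}.
$$

For all sufficiently large $b$, we have $k\geq4$, $\tau\leq t_0$ and $\tau^2\leq\delta^{6k+1}c_0/100$. We can therefore apply Lemma IV.3 $k$ times on $[0,\tau]$, halving the bound on $\varphi$ each time. The last layer $\ell$ carries a pair $(\varphi,c)$, where $\varphi$ is piecewise linear and

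$$
0\leq\varphi\leq2^{-k}\tau,\qquad |\varphi'|\geq(1-2\delta)^k,\qquad \varphi(t)=t\ \text{ for } t\leq2^{-k}\tau .
$$

Let $F$ be the corresponding high-pass map. The curve

$$
\Gamma(t)=\big(S_{\ell-1}f_t,\ FU_\ell f_t,\ (\mathrm{id}-F^*F)^{1/2}U_\ell f_t\big)
$$

is piecewise linear and $1$-Lipschitz, and one of its coordinates is $\varphi$. Its other coordinates together therefore have speed at most

$$
\sqrt{1-(1-2\delta)^{2k}}\leq\sqrt{4k\delta}\leq2^{-k}.
$$

However the later layers are chosen, nonexpansiveness gives

$$
\|Sf_t-Sf_s\|\leq\|\Gamma(t)-\Gamma(s)\|\leq2^{1-k}\tau=2^{-b}\qquad(s,t\in[0,\tau]).
$$

The segment $\{f_t:0\leq t\leq\tau\}$ has length $2^{k-1}2^{-b}$. Covering it takes at least $2^{k-2}$ balls of radius $2^{-b}$. Thus $B_\infty(b)\geq k-2\geq\sqrt b/4$ for large $b$.

Layer $\ell$ still carries $(t,c)$ on $[0,2^{-k}\tau]$. So the construction can be repeated with a larger $b$, without affecting the bound just proved. Starting at layer zero and repeating it indefinitely gives the required network. ∎

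### D. Proof of Proposition III.2

Put $a_k=\frac12(1-2/n)^k$. Consider inputs $f=a_0\delta_e+v$, where

$$
v(e)=0,\qquad \sum_xv(x)=0,\qquad \|v\|\leq a_N/n .
$$

They lie in the unit ball. The filter in $\Psi$ subtracts the mean, and for $k<N$,

$$
\Big|a_k\delta_e\pm v-\frac{a_k}{n}\mathbf 1\Big|=a_{k+1}\delta_e\mp v+\frac{a_k}{n}\mathbf 1 .
$$

By induction, the means of layers $0,\dots,N$ do not depend on $v$. So $S_N$ is constant on a ball of dimension $n-2$ and radius $a_N/n$. Comparing volumes gives

$$
B_N(b)\geq(n-2)\log(2^ba_N/n).
$$

The proposition follows from $\log\frac{n}{n-2}\leq5/n$ for $n\geq3$. ∎
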